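# Slow mixing and hardness of marginalization for Markovian agents with three opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of identical Markovian agents can be marginalized exactly when the influence is unbiased. This paper shows that, unless P = NP, there is no efficient counterpart of this property for general topologies, even an approximate one, once three opinions have three distinct influence parameters. For any such parameters, however close to each other, and any $\gamma\in(0,1/2)$, a stand-alone model with positive transition rates is constructed with two properties. First, it is NP-hard to decide whether a given agent of a connected undirected network holds the opinion of intermediate influence with steady-state probability at most $\gamma$ or at least $1-\gamma$. Second, on suitable networks of bounded degree the mixing time is exponential in the number of agents. By contrast, with positive rates and either two opinions or unbiased influence, the mixing time is at most logarithmic on every network.

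## 1. Introduction

A social platform decides how often its users see each kind of content, and so changes the rates at which opinions are passed on. Anyone who operates or regulates a platform would like to predict the long-run effect of such a policy.

Bolzern, Colaneri and De Nicolao [1] introduced a model for this purpose. Each agent is a Markov chain, and its rate of adopting opinion $j$ is raised by $\lambda_j$ times the fraction of its neighbors holding $j$. For identical agents and equal parameters $\lambda_j$, they proved that the individual opinion probabilities obey a small linear system and converge to the stand-alone distribution on every topology. This marginalization has been used in later work, see e.g. [2,3]. For biased influence on general topologies, [1] proposes Monte Carlo simulation, on the grounds that the network is ergodic. Its two-opinion experiments also show almost no effect of the topology on the mean. One may therefore hope that biased networks can be marginalized at least approximately.

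Several known results point the same way. With two opinions the model is a noisy voter model [4,5], possibly biased, and additive duality [6] shows that it forgets its initial state quickly. With more opinions, its mean-field equation on the complete graph is the mutation–selection equation of Crow and Kimura [7], which has a globally attracting equilibrium. Dawson and Greven [8] derive ergodic theorems for a related multi-type diffusion, in which migration does not depend on the type. In deterministic models of two competing epidemics, the stronger virus wins when both use the same graph [9], and the bistable examples of [10] give each virus its own layer.

The hardness results closest to the present work concern processes without spontaneous changes of state. Choosing the best initial adopters in the biased voter process is NP-hard [11]. Takeover probabilities are hard to compute when reproduction obeys density constraints or depends on the payoffs of a game [12]. To our knowledge, neither slow mixing nor hardness of the steady state has been shown in the literature for the model of [1].

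The purpose of this paper is to prove both, with three opinions, identical agents and a single unweighted undirected graph. The influence parameters are arbitrary, provided that they are distinct. The stand-alone rates are chosen as a function of these parameters and of the accuracy $\gamma$, and do not vary with the network. Theorem 1 states that, unless P = NP, no polynomial-time estimate of an agent's steady-state probability improves by more than $\gamma$ on the worst-case error of the constant guess $1/2$. Theorem 2 is unconditional: simulation can take exponential time to forget its initial state, even when degrees are bounded.

The mechanism is that two communities, unequally exposed to undecided neighbors, can lock in either of two opinions. The two opinions respond differently to uneven competition, as in the ecological models of [13]. Such communities are then used as signal restorers, in the spirit of von Neumann [14], and as a one-bit memory. The use of bistable gadgets to prove hardness is familiar from reversible spin systems [15].

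The paper is organized as follows. Section 2 fixes the notation and Section 3 states the results. The bistable mechanism is studied in Section 4 and transferred to the stochastic model in Section 5. Sections 6 and 7 prove slow mixing and hardness, and Section 8 concludes.

## 2. Notation

For $y\in\mathbb R^2$ let $|y|=|y_1|+|y_2|$. We write $y\succeq y'$ if $y_1\ge y_1'$ and $y_2\le y_2'$, and $y\succ y'$ if both inequalities are strict. Maps preserving $\succeq$ are called *monotone*. Set
$$\Delta(y,y')=\max\{y_1'-y_1,0\}+\max\{y_2-y_2',0\}.$$
Both $y\succeq_\zeta y'$ and $y'\preceq_\zeta y$ mean $\Delta(y,y')\le\zeta$. These tolerances add along chains of inequalities and average under convex combinations.

The generator of a Markov chain is denoted by $\mathcal L$. Its mixing time $t_{\rm mix}$ is the first time at which its law is within total variation distance $1/4$ of the steady state, for every initial state.

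## 3. The model and its limits of tractability

### 3.1 Linear emulative model

There are $N$ agents, placed on a simple undirected graph without isolated nodes. Each holds an opinion in $\{1,\dots,M\}$. Let $X_j^{[r]}$ be the fraction of the neighbors of agent $r$ that hold opinion $j$. As in [1], agent $r$ moves from $i$ to $j\ne i$ at rate
$$q_{ij}+\lambda_jX_j^{[r]}.$$
The stand-alone matrix $Q=[q_{ij}]$ is common to all agents, and we call it *positive* if all its off-diagonal entries are. The master Markov model, which records all opinions, is then ergodic. We denote by $\bar\pi_j^{[r]}$ the steady-state probability that agent $r$ holds $j$, and by $n_j(t)$ the number of agents holding $j$ at time $t$.

### 3.2 Tractable cases

The following standard consequence of duality, cf. [5,6], is included for comparison.

**Proposition 1.** *Let $q=\min_{i\ne j}q_{ij}>0$. If $M=2$, or if all the $\lambda_j$ are equal, then $t_{\rm mix}\le q^{-1}\log(4N)$ on every graph.*

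**Proof.** Drive the process by Poisson clocks and trace the opinion of one agent backward in time.

If all $\lambda_j=\lambda$, each agent copies a random neighbor at rate $\lambda$, so a single line of ancestors results. The stand-alone transitions can be realized so as to include a reset to opinion 1 at rate $q$. Once the line meets a reset, the initial state is irrelevant.

If $M=2$ and $\lambda_1\ge\lambda_2$, add clocks of rate $\lambda_1-\lambda_2$ at which an agent picks a random neighbor and adopts opinion 1 if that neighbor holds it. The traced agent holds 1 exactly when some member of a set of ancestors does. Copying replaces a member, the new clocks add one, and a spontaneous move to 2 deletes one. A spontaneous move to 1 decides the outcome, and it occurs at rate at least $q$ while the set is nonempty.

In both cases the opinion at time $t$ depends on the initial state with probability at most $e^{-qt}$. A union bound over the agents concludes the proof. □

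In these cases simulation estimates every $\bar\pi_j^{[r]}$ to any fixed accuracy in polynomial time.

### 3.3 Three opinions

From now on $M=3$. Fix $\lambda_1>\lambda_2>\lambda_3\ge0$ and $\gamma\in(0,1/2)$.

**Theorem 1.** *There is a positive $Q$, depending only on $\lambda_1,\lambda_2,\lambda_3,\gamma$, for which the following problem is NP-hard. Given a connected graph and an agent $r$, distinguish between*
$$\bar\pi_2^{[r]}\le\gamma\qquad\text{and}\qquad\bar\pi_2^{[r]}\ge1-\gamma .$$

**Theorem 2.** *For the same $Q$ there are $c>0$ and arbitrarily large connected graphs of uniformly bounded degree, each containing a set $\mathcal B$ of at least $cN$ agents, with the following property. With probability at least $1-e^{-cN}$, throughout the time interval $[0,e^{cN}]$, the share of opinion 2 in $\mathcal B$ is*

- *at most $\gamma$, if all agents start with opinion 1;*
- *at least $1-\gamma$, if all agents start with opinion 2.*

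*Hence $t_{\rm mix}\ge e^{cN}$. Moreover, the values of $E[n_2(t)/N]$ for these two initial states differ by at least $c$ for all $t\le e^{cN}$.*

The exponential order cannot be exceeded. Indeed, from any state all agents hold opinion 1 one time unit later with probability at least $e^{-O(N)}$, so $t_{\rm mix}\le e^{O(N)}$ on every graph.

## 4. A bistable pair of communities

### 4.1 Stand-alone model

Let $\beta_j=\lambda_j-\lambda_3$ for $j=1,2$. Choose $\theta<1$ close to 1, and $d$, such that
$$(1-\gamma/2)\,\theta\beta_2<d<\theta\lambda_2-\lambda_3 .$$
Put $k_j=\theta\lambda_j-d$, so that $k_1>k_2>\lambda_3$. For a small $\varepsilon>0$, to be fixed later, define
$$q_{21}=q_{31}=q_{12}=q_{32}=\varepsilon,\qquad q_{j3}=k_j-\lambda_3-2\varepsilon\quad(j=1,2).\tag{1}$$
Thus opinion 3 plays the role of "undecided", opinion 1 spreads faster, and opinion 2 is retained longer. Both theorems will be proved for every sufficiently small $\varepsilon$.

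The process can be driven by the following independent Poisson clocks at each agent, where $j=1,2$:

- at rate $\varepsilon$, adopt $j$;
- at rate $q_{j3}$, adopt 3 if currently holding $j$;
- at rate $\lambda_3$, copy a random neighbor;
- at rate $\beta_j$, pick a random neighbor and adopt $j$ if it holds $j$.

Each move preserves the order $2<3<1$. So two copies driven by the same clocks and ordered initially remain ordered.

The *signal* $u^{[r]}$ of an agent is $\top=(\beta_1,0)$, $\bot=(0,\beta_2)$ or $0$, according as its opinion is 1, 2 or 3. Its *field* $y^{[r]}$ is the mean signal of its neighbors. Both lie in the triangle $U$ with vertices $0,\top,\bot$. Since $\sum_i\lambda_iX_i^{[r]}=\lambda_3+|y^{[r]}|$, the rates (1) give
$$\mathcal Lu_j^{[r]}=\varepsilon\beta_j+\lambda_jy_j^{[r]}-\big(k_j+|y^{[r]}|\big)u_j^{[r]}.\tag{2}$$
In a constant field $y$ the mean signal therefore relaxes to $F^\varepsilon(y)$, where
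$$F_j^\varepsilon(y)=\frac{\varepsilon\beta_j+\lambda_jy_j}{k_j+|y|}.$$
Write $F=F^0$, so that $F_j(y)=g_j(|y|)\,y_j$ with $g_j(x)=\lambda_j/(k_j+x)$.

For $y\in U$ we have $\sum_j\lambda_jy_j/\beta_j\le\lambda_3+|y|$, so both maps send $U$ into $U$. They are monotone, and $F$ also preserves $\succ$. The functions $xg_j(x)$ and $g_1(x)/g_2(x)$ are strictly increasing, and $g_1(d)=g_2(d)=1/\theta$.

We say that $z\in U$ is of *type 1* if $F_2(z)<\gamma\beta_2/2$, and of *type 2* if $F_2(z)>(1-\gamma/2)\beta_2$. Points near the first axis are of type 1. Points near $(0,d)$ are of type 2, because $F_2(0,d)=d/\theta$.

### 4.2 Round-trip maps

For $b<d$ close to $d$ there is a unique $a>d$ with $g_1(a)g_1(b)=g_2(a)g_2(b)$, and $a\to d$ as $b\to d$. Given $z^0\in U$ with $|z^0|=b$, define
$$\theta_A=\frac a{|F(z^0)|},\qquad\theta_B=\frac1{\theta_A\,g_1(a)g_1(b)},\qquad T(z)=\theta_BF\big(\theta_AF(z)\big).$$
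This map describes a round trip between two communities. The first has a fraction $\theta_A$ of its neighbors in the second, the second has a fraction $\theta_B$ in the first, and all other neighbors are undecided. Both fractions tend to $\theta$ as $b\to d$. We take $b$ so close to $d$ that they are below $\theta+w_R$, where $w_R=(1-\theta)/3$.

With $B=|z|$ and $A=\theta_A|F(z)|$, we have
$$T_j(z)=G_j(z)\,z_j,\qquad G_j(z)=\frac{(k_j+a)(k_j+b)}{(k_j+A)(k_j+B)}.\tag{3}$$
Note that $A$ is a weighted average of $\theta_ABg_1(B)$ and $\theta_ABg_2(B)$. Also, $1-G_j$ has the sign of $\psi(k_j)$, where
$$\psi(k)=(k+A)(k+B)-(k+a)(k+b)$$
is an affine function of $k$.

Along the $j$-th axis, $G_j$ decreases strictly from a value above 1, and $T$ is an increasing concave Möbius map. Hence $T$ has one nonzero fixed point $e_j$ on that axis, and it attracts all the nonzero points of the axis. Moreover $|e_j|\to d$ as $b\to d$.

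Two choices of $z^0$ will be used. The symbols $T,\theta_A,\theta_B,e_j$ are reserved for $z^0=z^*=(b/2,b/2)$. The symbols $\bar T,\bar\theta_A,\bar\theta_B,\bar e_j$ refer to $z^0=(0,b)$. Put
$$u^+=F(e_1),\qquad u^-=F(e_2).$$

**Lemma 1.** *If $b$ is close enough to $d$, the following hold.*

*(a) $T^i(z)\to e_1$ for every $z\succ z^*$ in $U$, and $T^i(z)\to e_2$ for every $z\prec z^*$ in $U$.*

*(b) There are $z^+$ of type 1 and $z^-$ of type 2 such that $T(z^+)\succ z^+$ and $T(z^-)\prec z^-$.*

*(c) The point $z^*$ is interior to the triangle with vertices $0,u^+,u^-$.*

**Proof.** First, $z^*$ is the only fixed point off the axes. At such a point $\psi(k_1)=\psi(k_2)=0$, so $\psi\equiv0$ and $\{A,B\}=\{a,b\}$. If $B=a$, then $A\ge\theta_Aag_2(a)>\theta_Abg_2(b)\ge a$, which is impossible. So $B=b$ and $A=a$. These are two independent linear equations for $z$, because $g_1(b)\ne g_2(b)$.

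Next, differentiate at $z^*$ in the direction $v=(1+x,-x)$, with $x\ge0$. Then $B'=1$ and
$$-A'=\sum_j\frac{\theta_AF_j(z^*)}{k_j+b}-\theta_Ag_1(b)+x\,\theta_A\big(g_2(b)-g_1(b)\big),$$
$$(\log G_j)'=\frac{-A'-\mu_j}{k_j+a},\qquad\text{where }\mu_j=\frac{k_j+a}{k_j+b}.$$
Here $\mu_1<\mu_2$. At $x=0$ we have $-A'<a/(k_2+b)<\mu_2$, and $-A'$ increases to infinity with $x$. So some $x>0$ gives $\mu_1<-A'<\mu_2$. For all small $\omega>0$ it follows that
$$T(z^*+\omega v)\succ z^*+\omega v,\qquad T(z^*-\omega v)\prec z^*-\omega v.$$

The orbit of $z^*+\omega v$ thus increases strictly to a fixed point, which can only be $e_1$. Likewise the orbit of $z^*-\omega v$ decreases strictly to $e_2$. Late points of these orbits give (b).

Any $z\succ z^*$ lies between some $z^*+\omega v$ and $\top$, and both of these are attracted to $e_1$. This and the symmetric argument give (a). Finally, (c) holds because $|u^\pm|\to d/\theta>d$ as $b\to d$. □

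The map $\bar T$ will serve as a memory with two control inputs. Fix
$$\theta_R\in(k_2/\lambda_2,\;k_1/\lambda_1),\qquad\rho=\lambda_2-k_2/\theta_R\in(0,\beta_2).$$
The interval is nonempty since $k_j/\lambda_j=\theta-d/\lambda_j$. The next lemma is proved in the Appendix.

**Lemma 2.** *If $b$ is close enough to $d$, there are $w_S\in(0,w_R]$, an integer $J$, and points $\bar z^+$ of type 1 and $\bar z^-$ of type 2, such that:*

*(a) $\bar T(\bar z^+)+w_Su^-\succ\bar z^+$ and $\bar T(\bar z^-)+w_Su^-\prec\bar z^-$;*

*(b) the $J$-th iterate of $z\mapsto\bar T(z)+w_Su^+$, started at $\bot$, is $\succ\bar z^+$;*

*(c) the $J$-th iterate of $z\mapsto\bar T(z)+w_R(0,\rho)$, started at $\top$, is $\prec\bar z^-$.*

From now on $b$ is fixed so that both lemmas hold.

## 5. From the maps to the master Markov model

All agents follow the same rules, so the undecided neighbors required above must be produced by the topology. A *hub* is an agent at least a fraction $1-\varepsilon$ of whose neighbors are leaves. A hub and its leaves cannot sustain opinion 1 or 2 for long, however many leaves there are.

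Our graphs consist of disjoint *classes* of agents, together with the leaves of the hubs. A class is either *ordinary* or made of hubs. Its signal $u^{\mathcal C}$ is the mean signal of its members. Put $K=2\lambda_1/k_2$.

**Lemma 3.** *There is $C_0$ such that, for all small $\varepsilon$ and all $\eta\in(0,\varepsilon]$, there are $\tau\ge1$ and $c_0>0$ with the following property. For every graph and initial state, one can define events "class $\mathcal C$ is faulty in the block $[p\tau,(p+2)\tau]$", $p=0,1,\dots$, satisfying (a)–(c). Here a class is called* sound *at time $t$ if it is faulty in no block containing $t$.*

*(a) Given distinct classes $\mathcal C_1,\dots,\mathcal C_\nu$ and one block for each, the probability that each is faulty in its block is at most $\prod_i4e^{-c_0|\mathcal C_i|}$.*

*(b) Let $\mathcal C$ be ordinary and sound at time $t\ge\tau$, and let $y\in U$. If the mean of $\Delta(y^{[r]},y)$ over $r\in\mathcal C$ is at most $\zeta$ throughout $[t-\tau,t)$, then*
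$$u^{\mathcal C}(t)\succeq_{K\zeta+\eta}F^\varepsilon(y).$$
*The same holds with the order reversed.*

*(c) If a class of hubs is sound at time $t\ge\tau$, at most a fraction $C_0\varepsilon$ of its members hold opinion 1 or 2 at that time.*

*For $t<\tau$, (b) holds with the interval $[0,t)$ provided that $|u^{\mathcal C}(0)-F^\varepsilon(y)|\le\eta/2$, and (c) holds provided that the hubs and their leaves start with opinion 3.*

The proof is in the Appendix. Note that (b) assumes nothing about how the fields arise, so it can be applied around feedback loops. Below, the constants hidden in $O(\varepsilon)$ depend only on quantities fixed before $\varepsilon$. In particular $|F^\varepsilon-F|=O(\varepsilon)$.

## 6. Slow mixing on networks of bounded degree

**Proof of Theorem 2.** Take $\eta=\varepsilon$ and an even integer $D\ge\max\{10,\varepsilon^{-2}\}$. By Friedman's theorem [16], for all large $n$ there is a $D$-regular graph on $n$ nodes whose nontrivial adjacency eigenvalues have modulus at most $3\sqrt D$. Its bipartite double cover is connected. Let its two sides be the ordinary classes $\mathcal A$ and $\mathcal B$.

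Give each agent of $\mathcal A$ its own $\lceil D(1/\theta_A-1)\rceil$ additional neighbors, and each agent of $\mathcal B$ its own $\lceil D(1/\theta_B-1)\rceil$. Attach $\lceil1/\varepsilon\rceil$ leaves to each new agent, which makes it a hub. The hubs form two further classes. Degrees are bounded and $N=\Theta(n)$.

By the eigenvalue bound and the Cauchy–Schwarz inequality, the mean signal of the $D$ neighbors in $\mathcal B$ of an agent $r\in\mathcal A$ differs from $u^{\mathcal B}$ by $O(D^{-1/2})$, on average over $r$. This is true in every configuration, and also with the two sides exchanged. So whenever the conclusion of Lemma 3(c) holds for both classes of hubs,
$$\frac1n\sum_{r\in\mathcal A}|y^{[r]}-\theta_Au^{\mathcal B}|=O(\varepsilon),\qquad\frac1n\sum_{r\in\mathcal B}|y^{[r]}-\theta_Bu^{\mathcal A}|=O(\varepsilon).\tag{4}$$

Start with all hubs and leaves undecided, with $u^{\mathcal B}$ within $\eta/2$ of $F^\varepsilon(z^+)$, and with $u^{\mathcal A}$ within $\eta/2$ of $F^\varepsilon(\theta_AF(z^+))$. We claim that $\theta_Bu^{\mathcal A}\succeq z^+$ for as long as the four classes remain sound.

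Suppose that the claim first fails at time $t$. By (4) and Lemma 3(b), $u^{\mathcal B}\succeq_{O(\varepsilon)}F(z^+)$ on $[0,t]$. A second application gives
$$\theta_Bu^{\mathcal A}(t)\succeq_{O(\varepsilon)}T(z^+)\succ z^+,$$
a contradiction for small $\varepsilon$.

Since $z^+$ is of type 1, the share $u_2^{\mathcal B}/\beta_2$ stays below $\gamma$ up to the first fault. The same argument with $z^-$ gives an initial state from which it stays above $1-\gamma$. By Lemma 3(a), for small $c$, the probability of a fault in a block meeting $[0,e^{cN}]$ is at most $e^{-cN}$.

Since the clocks preserve the order, these two initial states can be replaced by the unanimous ones. The two laws at time $e^{cN}$ are then at total variation distance greater than $1/2$, which bounds $t_{\rm mix}$ from below. Finally, under common clocks, every agent holding 2 in the first copy also holds 2 in the second. So the difference in $n_2$ is always nonnegative, and it is at least $(1-2\gamma)n$ with probability $1-o(1)$. Decreasing $c$ gives the last assertion. □

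## 7. Hardness of marginalization

We reduce from Minimum Monotone Satisfying Assignment. Let $\Phi$ be an AND of ORs of ANDs of unnegated variables, with $s$ occurrences of variables. Dinur and Safra [17] proved that the least number of true variables in a satisfying assignment is NP-hard to approximate within a factor $2^{(\log s)^{1-o(1)}}$; see also [18]. We need only the following consequence. Put $\Lambda=\lceil\log s\rceil$. Given $\Phi$ and an integer $1\le m\le s$, it is NP-hard to distinguish between the two cases

- **Yes:** some satisfying assignment has at most $m$ true variables;
- **No:** every satisfying assignment has more than $m\Lambda^4$ true variables.

We may assume that $s$ is large, and we rewrite $\Phi$ with binary gates and depth $O(\Lambda)$.

The idea is to let the noise search for an assignment. Each variable is represented by a group of hubs and becomes true on the rare occasions when they all hold opinion 1. The network evaluates $\Phi$, and a true output sets a memory. Another rare event resets the memory. Its frequency is placed between the frequencies of setting in the two cases.

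### 7.1 Networks built from trees

Let $n=s^3$. There is one *source* $Z_i$ of $s$ agents for each variable $i$, and a further source $Z_0$ of $ms\Lambda^2$ agents.

The rest of the network is described by a rooted tree of *nodes*. A node *listens* to its children with weights from a fixed finite set. If the weights sum to less than 1, the remainder goes to an additional childless node called a *blank*. The other childless nodes are *relays*, each of which listens to one source. Given a large constant $L$, the graph is formed as follows.

- A node of depth $i\ge1$ and weight $w$, other than a relay, becomes a class of $\lceil wnL^i\rceil$ agents, each joined to all the agents of its parent.
- A relay of depth $i$ and weight $w$ becomes a separate class of $\lceil wnL^i\rceil$ agents for each agent of its parent. They are joined to that agent and to all the agents of the source.
- Each agent of a blank or of a source receives enough leaves to become a hub. All other classes are ordinary.

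The root is a class $\mathcal B$ of $\lceil\bar\theta_An\rceil$ agents. It listens to a child $\mathcal A$ with weight $\bar\theta_B$, to a *set line* with weight $w_S$, and to a *reset line* with weight $w_R$. The node $\mathcal A$ is the one exception to the rules above. Apart from $\mathcal B$, it is joined only to a blank of $\lceil(1-\bar\theta_A)n\rceil$ hubs, so that it listens to $\mathcal B$ with weight $\bar\theta_A$.

At every other ordinary node, the parent makes up a fraction $O(L^{-2}+1/s)$ of each agent's neighbors. For large $L$ and $s$, each field in an ordinary class is therefore within $\eta$ of the weighted sum of the signals to which the node listens. If this sum is $\succeq_\zeta y$ throughout $[t-\tau,t)$ and the class is sound, Lemma 3(b) gives
$$u^{\mathcal C}(t)\succeq_{K\zeta+(K+1)\eta}F^\varepsilon(y),\tag{5}$$
and likewise with the order reversed.

Call *ideal* the system in which $F$ replaces $F^\varepsilon$ and blanks emit $0$. By (5) and Lemma 3(c), a subtree of sound classes, whose size is fixed before $\varepsilon$, transmits upper and lower bounds as the ideal one does. The delay is bounded, and an input tolerance $\zeta$ becomes $O(\zeta+\varepsilon)$.

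### 7.2 The set and reset lines

In this subsection and the next, all classes other than the sources are assumed to be sound. Each assertion about a component holds once its hypotheses have been in force for a bounded time.

The remaining constants are fixed in this order: the weights of the comparators, a tolerance $\delta$, a length $\ell$, the rate $\varepsilon$, a length $\ell_0$, the error $\eta$, and finally $\tau$ and $L$. Errors of order $\delta$ will never be propagated along a path of length $\ell$ or $\ell_0$, so constants in $O(\delta)$ do not depend on later choices. We take $\varepsilon$ small enough that all $O(\varepsilon)$ terms are below $\delta/2$.

A signal $u$ is *valid* if $u^-\preceq_\delta u\preceq_\delta u^+$. A valid signal is *high* if $u\succeq_\delta u^+$, and *low* if $u\preceq_\delta u^-$.

**Restorers.** A restorer is a path of $2\ell+1$ nodes, each listening to the previous one, with weights $\theta_A$ and $\theta_B$ in turn. Ideally it maps the field $z$ of its first node to the output $F(T^\ell(z))$.

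We shall apply this to finitely many points $z$, none depending on $\delta$ or $\ell$. Each is a nonzero point of an axis or is covered by Lemma 1(a). Choose $\ell$ so that all the ideal outputs are within $\delta/2$ of their limits $u^\pm$. The points $\top$ and $\bot$ show that the output of a restorer is always valid.

**Constants.** The iterates of $F^\varepsilon$ from $\bot$ increase to a point $u$ satisfying
$$u_j(k_j+|u|-\lambda_j)=\varepsilon\beta_j .$$
The equation for $j=1$ gives $|u|>\lambda_1-k_1$. Since $\lambda_1-k_1>\lambda_2-k_2$, the equation for $j=2$ then gives $u_2=O(\varepsilon)$. So $u\succeq_{O(\varepsilon)}(\lambda_1-k_1,0)$.

Next consider the map $u\mapsto F^\varepsilon(y)$ with $y=\theta_Ru+(1-\theta_R)C_0\varepsilon\top$. Its iterates from $\top$ decrease to a point satisfying
$$u_1(k_1+|y|-\theta_R\lambda_1)=O(\varepsilon),\qquad u_2(k_2+|y|-\theta_R\lambda_2)=\varepsilon\beta_2 .$$
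Since $k_1>\theta_R\lambda_1$, we get $u_1=O(\varepsilon)$. The second equation gives $|y|>\theta_R\rho$. So $u\preceq_{O(\varepsilon)}(0,\rho)$.

Choose $\ell_0$ so that $\ell_0$ iterations come within $\varepsilon$ of both limits. Then choose $\eta$ so that the errors in (5), accumulated over $\ell_0$ steps, are below $\varepsilon$. The signal of a sound blank is $\preceq C_0\varepsilon\top$. Hence a path of $\ell_0+1$ nodes with weights 1 emits a signal $\succeq_{O(\varepsilon)}(\lambda_1-k_1,0)$, and one with weights $\theta_R$ emits a signal $\preceq_{O(\varepsilon)}(0,\rho)$. Feeding these paths into restorers gives a *high constant* and a *low constant*.

**Comparators.** Let $p\prec p'$ in $U$. By Lemma 1(c), for small $\omega>0$ we can write
$$z^*-\omega(p+p')/2=w^+u^++w^-u^-,\qquad w^\pm>0,\quad w^++w^-+\omega<1.$$
A $(p,p')$-comparator is a restorer whose first node listens to a high constant with weight $w^+$, to a low constant with weight $w^-$, and to an input with weight $\omega$.

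If the input is $\succeq_{O(\delta)}p'$, the fields in the first node are $\succeq_{O(\delta)}z^*+\omega(p'-p)/2$. For small $\delta$ they are therefore $\succeq z^*+\omega(p'-p)/4$, with no error. This point is $\succ z^*$, so the output is high. Symmetrically, an input $\preceq_{O(\delta)}p$ gives a low output.

Three comparators are used. Put $u^0=(u^++u^-)/2$.

- An *AND gate* is a $(u^0,u^+)$-comparator whose input is the mean of two valid signals. Its output is high if both are high, and low if either is low.
- An *OR gate* is a $(u^-,u^0)$-comparator with the same kind of input. Its output is high if either signal is high, and low if both are low.
- A *reader* of $Z_i$ takes its input from a node that listens, with weights $1/2$, to a low constant and to a relay of $Z_i$. It uses $p=F(u^-/2)$ and $p'=F\big((u^-+F(\top))/2\big)\succ p$. Its output is low if $Z_i$ is sound, and high if all the hubs of $Z_i$ hold opinion 1.

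The **set line** is the formula $\Phi$, built from these gates with a reader for each occurrence of a variable. By induction on the formula, after a delay $O(\Lambda)$:

- (S1) its output is always valid;
- (S2) it is high if all the hubs in the sources of a satisfying assignment hold opinion 1;
- (S3) it is low if the variables whose sources fail to be sound at some time during the delay form a non-satisfying assignment.

The **reset line** is a relay of $Z_0$ followed by a path of $\ell$ nodes with weights $\theta_R$. The map $u\mapsto F(\theta_Ru)$ fixes $0$. Its iterates from $\top$ tend to $0$, because $\theta_R\lambda_1<k_1$, and its iterates from $F(\bot)$ tend to $(0,\rho)$. So for large $\ell$:

- (R1) the output is always $\preceq_\delta0$;
- (R2) it is $\succeq_\delta0$ if $Z_0$ is sound;
- (R3) it is $\preceq_\delta(0,\rho)$ if all the hubs of $Z_0$ hold opinion 2.

The tree has depth $O(\Lambda)$, so the graph has size polynomial in $s$ and can be built in polynomial time. It is connected, and every class other than a source has $\Omega(n)$ members.

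### 7.3 The memory

The agents of $\mathcal B$ have the same neighbors and hence a common field $y^{\mathcal B}$. Suppose that $y^{\mathcal B}\succeq_\zeta z$ throughout $[t-2\tau,t)$, and that at time $t$ the two lines emit signals $\succeq_\delta u_S$ and $\succeq_\delta u_R$. Applying (5) to $\mathcal B$ and then to $\mathcal A$ gives
$$y^{\mathcal B}(t)\succeq_{O(\zeta+\delta)}\bar T(z)+w_Su_S+w_Ru_R .\tag{6}$$
The same holds with the order reversed. Choose $\delta$ small compared with the margins in Lemma 2, allowing for $J$ uses of (6).

Suppose first that $Z_0$ is sound and the set line is high. Start from the trivial bound $y^{\mathcal B}\succeq\bot$ and apply (6) $J$ times, using (R2). By Lemma 2(b), after a bounded time $y^{\mathcal B}\succeq\bar z^+$ holds on an interval of length $2\tau$.

This bound persists as long as $Z_0$ remains sound, even if the set line is no longer high. Indeed, at a first time of failure, (S1), (R2) and (6) would give
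$$y^{\mathcal B}\succeq_{O(\delta)}\bar T(\bar z^+)+w_Su^-\succ\bar z^+,$$
a contradiction. By (5), the share of opinion 2 in $\mathcal B$ is then at most $2\gamma/3$.

Suppose instead that the set line is low, hence $\preceq_\delta0$, and that all the hubs of $Z_0$ hold opinion 2. Then (R3) and Lemma 2(c) give $y^{\mathcal B}\preceq\bar z^-$ after a bounded time. By (R1) and Lemma 2(a), this bound persists as long as the set line remains low. The share of opinion 2 in $\mathcal B$ is then at least $1-2\gamma/3$.

### 7.4 Steady-state analysis

**Proof of Theorem 1.** Divide time into windows of length $H=O(\Lambda)$, where $H-1$ exceeds the sum of all the delays above. Say that a set of $\nu$ hubs is *forced to $j$* in a window if each of their "adopt $j$" clocks rings in its first time unit and none of their other clocks rings in the window. They then hold $j$ for the rest of the window.

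This event has probability at least $e^{-C\nu H}$, for a constant $C$, independently in different windows. So it occurs with probability $1-o(1)$ in one of the $\lceil se^{C\nu H}\rceil$ windows following the first. Start the process in its steady state.

*Yes case.* A satisfying assignment involves at most $ms$ hubs. With probability $1-o(1)$ they are forced to 1 in a window ending before a deterministic time $t_1=e^{O(ms\Lambda)}$. By Lemma 3(a), the probability that $Z_0$ or some class other than a source fails to be sound in $[0,t_1]$ is
$$O(t_1)\big(e^{-c_0ms\Lambda^2}+Ne^{-\Omega(s^3)}\big)=o(1).$$
By (S2) and Section 7.3, the share of opinion 2 in $\mathcal B$ at time $t_1$ is at most $2\gamma/3$ with probability $1-o(1)$.

*No case.* With probability $1-o(1)$, the source $Z_0$ is forced to 2 in a window, other than the first, ending before a deterministic time $t_2=e^{O(ms\Lambda^3)}$. Since $m\le s$, the probability that some class other than a source fails to be sound in $[0,t_2]$ is $O(t_2N)e^{-\Omega(s^3)}=o(1)$.

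Now consider the event that at least $m\Lambda^4$ sources of variables fail to be sound within some two consecutive windows of $[0,t_2]$. A union bound over the sources and their blocks, together with Lemma 3(a), bounds its probability by
$$O(t_2)\big(O(sH)\,e^{-c_0s}\big)^{m\Lambda^4}=e^{O(ms\Lambda^3)-\Omega(ms\Lambda^4)}=o(1).$$
Outside these events, (S3) keeps the set line low throughout $[H,t_2]$. By Section 7.3, the share of opinion 2 in $\mathcal B$ at time $t_2$ is at least $1-2\gamma/3$ with probability $1-o(1)$.

By stationarity and the symmetry among the agents of $\mathcal B$, the expected share equals $\bar\pi_2^{[r]}$ for any $r\in\mathcal B$. For large $s$ it is at most $\gamma$ in the Yes case and at least $1-\gamma$ in the No case. □

**Remark 1.** If symmetric edge weights are allowed, with $X_j^{[r]}$ a weighted fraction, the same gap is NP-hard for the population share $E[n_2/N]$ in steady state. Add a class of $\lceil10/\gamma\rceil N$ followers, joined to all of $\mathcal B$ by edges of equal weight, totalling 1 at each agent of $\mathcal B$. This changes $y^{\mathcal B}$ by $O(1/n)$, and the followers have field $u^{\mathcal B}$. In the proof of Lemma 2, $\bar z^+$ can be taken arbitrarily near the first axis and $\bar z^-$ arbitrarily near $(0,d)$. Then $F(\bar z^+)$ and $F(\bar z^-)$ are also of types 1 and 2, and Lemma 3(b) transfers the two bounds to the followers.

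## 8. Discussion and concluding remarks

The marginalization theorems of [1] cannot be extended to general biased influence in any efficiently computable form, unless P = NP. Ergodicity also gives no useful guarantee on the length of a simulation. Both obstacles appear with three opinions, the least number possible by Proposition 1, and with arbitrarily small bias. They are caused by the topology, since the mean-field equation on the complete graph has a single attracting equilibrium for the same agents.

Splitting an opinion into copies with the same influence parameter gives a chain that lumps exactly to the one studied here. The results therefore extend to any number of opinions whose influence parameters take exactly three values, with opinion 2 read as the group having the middle value.

These are worst-case results, for a designed stand-alone model. The graphs of Theorem 1 have unbounded degree, and hardness of the population share has been proved only with edge weights. We do not know whether either restriction can be removed. Also open is the case of three or more opinions whose influence parameters take only two values, which includes unilateral promotion.

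## Appendix

**Proof of Lemma 2.** Here $G_j$, $A$, $B$ and $\psi$ refer to $\bar T$. In particular $\bar\theta_Abg_2(b)=a$ and $\bar e_2=(0,b)$. There are three ranges of $B$.

- If $B<b$, then $A\le\bar\theta_ABg_2(B)<a$, so $G_1,G_2>1$.
- If $B\ge a$, then $A\ge\bar\theta_ABg_2(B)>a$, so $G_1,G_2<1$.
- If $b\le B<a$, then $\psi(-B)=(a-B)(B-b)\ge0$. Since $\psi$ is affine and $-B<k_2<k_1$, $\psi(k_1)>0$ implies $\psi(k_2)>0$.

Consequently, everywhere in $U$,
$$G_1<1\ \Longrightarrow\ G_2<1.\tag{7}$$

At $(b,0)$ we have $A<a$ and hence $G_1>1$. So $b<|\bar e_1|<a$. At $\bar e_1$, therefore, $\psi(-B)>0=\psi(k_1)$, which gives $G_2(\bar e_1)<1$.

Choose $x$ slightly below $|\bar e_1|$, and then $\xi>0$ small, so that $\bar z^+=(x,\xi)$ is of type 1 and has $G_1>1>G_2$. Then $\bar T(\bar z^+)\succ\bar z^+$, and the first inequality of (a) holds for small $w_S$.

The iterates in (b) stay in $U$ and increase to a point with
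$$z_1(1-G_1)=w_S|u^+|>0,\qquad z_2=G_2z_2 .$$
By (7), $z_2=0$. Then $G_1<1$ means $z_1>|\bar e_1|$. The limit is thus $\succ\bar z^+$, which proves (b) for large $J$.

The iterates in (c) decrease to a point with
$$z_1=G_1z_1,\qquad z_2(1-G_2)=w_R\rho .$$
We claim that $G_1\ne1$ there, if $b$ is close enough to $d$. Otherwise, letting $b\to d$ along a sequence and using compactness of $U$, we would obtain a point with $G_1=1$ and $z_2(1-G_2)=w_R\rho$ for the parameters $a=b=d$ and $\bar\theta_A=\theta$. For those parameters $A-d$ has the sign of $B-d$, since $\theta Bg_j(B)$ increases and equals $d$ at $B=d$. So $G_1=1$ forces $A=B=d$ and $G_2=1$. This is a contradiction, because $w_R\rho>0$ does not depend on $b$.

The limit is therefore $(0,x_R)$ with $G_2<1$, that is, with $x_R>b$. Choose $x'\in(b,x_R)$ so close to $b$ that $\bar T_2(0,x')+w_S|u^-|>x'$. At $(0,x')$ we have $A>a$ and $B>b$, so $G_1<1$. For small $\xi'>0$, the point $\bar z^-=(\xi',x')$ is of type 2 and satisfies the second inequality of (a). Finally $(0,x_R)\prec\bar z^-$, which proves (c) for large $J$. □

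**Proof of Lemma 3.** *A function of a hub and its leaves.* Let $\kappa=(k_2-\lambda_3)/2$ and $\varepsilon\le\kappa/2$, so that $q_{13},q_{23}\ge\kappa$. Call an agent active if it holds opinion 1 or 2. For a given hub, let $\xi\in\{0,1\}$ indicate that it is active, and let $x$ be the fraction of its leaves that are active.

An inactive hub becomes active at rate at most $2\varepsilon+\lambda_1(x+\varepsilon)$. An active hub becomes inactive at rate at least $\kappa$. Moreover $\mathcal Lx\le2\varepsilon+\lambda_1\xi-\kappa x$.

Put $\mu=(\lambda_1+1)/\kappa$, and choose $\alpha\in(0,1)$ with $\alpha\kappa-(1-\alpha)\mu\lambda_1=\kappa/2$. Define
$$W=1-(1-\alpha\xi)e^{-\mu x}\in[0,1].$$
Concavity of $W$ in $x$ gives
$$e^{\mu x}\mathcal LW\le\begin{cases}\alpha\lambda_1x-\mu\kappa x+O(\varepsilon)\le-x+O(\varepsilon),&\xi=0,\\ -\alpha\kappa+(1-\alpha)\mu\lambda_1+O(\varepsilon)=-\kappa/2+O(\varepsilon),&\xi=1.\end{cases}$$
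Since $W\le\mu x$ when $\xi=0$, there are $c_1,c_2>0$, independent of $\varepsilon$ and of the number of leaves, such that
$$\mathcal LW\le-c_1W+c_2\varepsilon,\qquad W\ge\alpha\xi .\tag{8}$$

*Faults.* The *statistics* of an ordinary class are $u_1^{\mathcal C}$ and $u_2^{\mathcal C}$. The only statistic of a class of hubs is the mean of $W$ over its members. Each statistic $S$ has the martingale $Y_S(t)=S(t)-\int_0^t\mathcal LS\,dt'$.

Choose $\tau\ge1$ with $(\beta_1+\beta_2)e^{-k_2\tau}\le\eta/2$ and $e^{-c_1\tau}\le\varepsilon$. A class is faulty in the block $[p\tau,(p+2)\tau]$ if, for one of its statistics, $|Y_S(t)-Y_S(p\tau)|\ge\eta/8$ at some time in the block.

*Proof of (a).* The martingale $|\mathcal C|Y_S$ has bounded jumps, and its predictable quadratic variation grows at rate $O(|\mathcal C|)$. For hubs this holds because each of $\nu'$ leaves jumps at a bounded rate and changes $W$ by at most $\mu/\nu'$.

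Fix a statistic and a sign for each $\mathcal C_i$; there are at most $4^\nu$ choices. Take the signed increment of $|\mathcal C_i|Y_S$ from the start of the given block, stopped when it reaches $\eta|\mathcal C_i|/8$ or when the block ends. Sum these increments over $i$, and put $n'=\sum_i|\mathcal C_i|$.

Distinct classes never jump together, so the sum is a martingale with bounded jumps and predictable quadratic variation $O(\tau n')$. If all the classes are faulty, the sum reaches $\eta n'/8$ for one of the choices. By Bernstein's inequality for martingales [19, Lemma 2.1], a martingale started at $0$, with jumps at most $C$ in modulus and predictable quadratic variation at most $V$, reaches a level $R$ with probability at most $\exp(-R^2/(2V+2CR))$. Here this is at most $e^{-c_0n'}$.

*Proof of (b) and (c).* Put $t_0=\max\{t-\tau,0\}$. The interval $[t_0,t]$ lies in one block. For a sound class and any $\varrho>0$, integration by parts gives
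$$\Big|\int_{t_0}^te^{-\varrho(t-t')}\,dY_S(t')\Big|\le\sup_{t_0\le t'\le t}|Y_S(t)-Y_S(t')|\le\eta/4 .\tag{9}$$

Since $0\le u_j^{[r]}\le\lambda_j\le\lambda_1$, averaging (2) under the hypothesis of (b) gives
$$\mathcal Lu_1^{\mathcal C}\ge(k_1+|y|)\big(F_1^\varepsilon(y)-u_1^{\mathcal C}\big)-\lambda_1\zeta,$$
$$\mathcal Lu_2^{\mathcal C}\le(k_2+|y|)\big(F_2^\varepsilon(y)-u_2^{\mathcal C}\big)+\lambda_1\zeta .$$
Variation of constants and (9) yield
$$\Delta\big(u^{\mathcal C}(t),F^\varepsilon(y)\big)\le e^{-k_2(t-t_0)}\,|u^{\mathcal C}(t_0)-F^\varepsilon(y)|+K\zeta+\eta/2 .$$
The first term is at most $\eta/2$, by the choice of $\tau$ if $t\ge\tau$ and by assumption if $t<\tau$. The reversed order is treated in the same way. This proves (b).

Similarly, (8) and (9) bound the mean of $W$ at time $t$ by $(c_2/c_1+2)\varepsilon$. This proves (c) with $C_0=(c_2/c_1+2)/\alpha$. □
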